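# Can One Noisy Substructure Statistic Determine a Graph Distribution?

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph generative models can be evaluated by comparing the distributions of a few substructure counts in training and generated graphs. No fixed list of counts can certify that two distributions on large graphs agree. We show that this changes when the counts are taken after adding the Gaussian noise of a diffusion model. Let $\Psi$ be the sum of the cubed edge weights plus six times the weighted number of two-edge paths. For graphs on $n\ge 8$ nodes, and at any single nondegenerate noise level, the law of the number $\Psi$ determines the distribution of the clean graph up to isomorphism. Degree three is optimal, because invariant quadratics cannot separate regular graphs of the same degree. Any pattern $S$ with at least two edges also suffices when its noisy count is recorded jointly with three power sums of the edge weights. This holds for all $n\ge\max(8,|V(S)|)$ with at most one exception. Under discrete edge noise, every fixed list still fails on large graphs. The proof uses the Stokes phenomenon for a cubic exponential integral to read a graph one node pair at a time. The results concern exact identifiability and do not give a sample-efficient test.

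## 1. Introduction

Wang et al. (2025) evaluate a graph generative model by choosing a pattern $S$ and measuring the total variation (TV) distance between the laws of its count in training and generated graphs. They observe that different graph distributions must disagree on some pattern. An evaluation uses only a few small patterns, however, and a distance of zero on all of them does not imply that the model is correct.

Their theory concerns a related object. It expands the score of a Gaussian diffusion model in graph polynomials, which are substructure counts of the *noisy* adjacency matrix. The metric is therefore computed on clean graphs, while the theory counts in noisy ones. This suggests a question: **how much does the distribution of a substructure count reveal when the count is taken after the noise is added?**

One might expect it to reveal less, since noise cannot add information about the graph. But counting discards information too, and the order of the two operations matters. We find that one cubic statistic, taken after the noise, identifies the entire distribution. On a clean graph this statistic is a function of the degree sequence. On a noisy graph, its law separates all non-isomorphic graphs on $n\ge8$ nodes, and all mixtures of them.

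Our contributions are the following.

- **A complete scalar statistic.** We give an explicit cubic polynomial whose noisy law determines every distribution of unlabeled graphs on $n\ge8$ nodes. Its coefficients do not depend on $n$ or on the noise level (Theorem 4.1).
- **Other substructures.** The same conclusion holds for the joint law of any pattern count with at least two edges and three power sums of the edge weights. Here $n\ge 8$ must be large enough to contain the pattern, and at most one value of $n$ is excluded (Theorem 4.3).
- **Matching limits.** Degree two never suffices for $n\ge6$. Without noise, or with discrete edge noise, no fixed list suffices for large $n$ (Propositions 3.1 and 3.2).

## 2. Preliminary

Let $E$ be the set of the $N=\binom n2$ unordered pairs of nodes. A *graph* is a vector $A\in\mathcal A^E$, where $\mathcal A\subset[0,1]$ is a finite set of edge weights. Simple graphs have $\mathcal A=\{0,1\}$, and larger alphabets encode edge types. We identify a simple graph $H$ with its edge set and write $|H|$ for its number of edges.

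A function on graphs is *invariant* if relabeling the nodes does not change it. Graph distributions are taken to be invariant, so they are the same thing as distributions on isomorphism classes.

Let $S$ be a simple graph without isolated nodes. For $x\in\mathbb R^E$, its *substructure count* is
$$C_S(x)=\sum_{S'\subseteq K_n,\ S'\cong S}\ \prod_{e\in S'}x_e .$$
On simple graphs this is the usual subgraph count. We write $W=C_S$ when $S$ is the *wedge*, the path with two edges. We also use the power sums $M_j(x)=\sum_e x_e^j$. Up to normalization, these are all graph polynomial bases $Q_S$ in the sense of Puny et al. (2023) and Wang et al. (2025), with $M_j$ corresponding to $j$ parallel edges.

The forward diffusion at time $t$ produces
$$A_t=\alpha A+\beta Z,\qquad 0<\alpha\le1,\quad \beta>0,$$
where $Z\in\mathbb R^E$ has independent standard Gaussian entries and is independent of $A$. We call any such pair $(\alpha,\beta)$ a *noise level*. This covers the variance-preserving and variance-exploding processes used for graphs by Jo et al. (2022).

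## 3. Analyzing What Substructure Distributions Can Certify

### 3.1 Distance between Noisy Substructure Distributions

Let $\Phi$ be an invariant statistic with real or vector values. For graph distributions $p$ and $q$, define
$$d_\Phi(p,q)=\mathrm{TV}\big(\mathrm{Law}_{A\sim p}\,\Phi(A_t),\ \mathrm{Law}_{A\sim q}\,\Phi(A_t)\big).$$
In words, we add fresh noise to both the training graphs and the generated graphs, and then count. Without noise, and with $\Phi=C_S$, this is the metric of Wang et al. (2025). We call $\Phi$ *complete* if $d_\Phi(p,q)=0$ implies $p=q$.

### 3.2 Statistics That Are Not Complete

Consider first discrete noise, as in DiGress (Vignac et al., 2023). Independently across pairs, it inserts each absent edge with probability $\eta_0$ and deletes each present edge with probability $\eta_1$.

**Proposition 3.1.** *Fix finitely many patterns. For all large $n$, there are distributions $p,q$ on simple graphs with disjoint supports and the following property. For every $(\eta_0,\eta_1)\in[0,1]^2$, the counts of these patterns after discrete noise have the same joint law under $p$ and $q$. This includes the noiseless case.*

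The proof is a dimension count. It does not apply to Gaussian noise, where the counts have continuous laws. In that setting there is a different obstruction, which comes from symmetry.

**Proposition 3.2.** *Let $n\ge4$. If two simple graphs have equally many edges and equally many wedges, then at every noise level they give the same joint law to all invariant polynomials of degree at most two. In particular, no list of such polynomials is complete for $n\ge6$.*

Both propositions are proved in Appendix C.

## 4. How Can One Noisy Statistic Determine a Distribution?

### 4.1 A Complete Cubic Statistic

Define
$$\Psi(x)=M_3(x)+6W(x)=\sum_e\big(x_e^3-6x_e^2\big)+3\sum_i\Big(\sum_{j\ne i}x_{ij}\Big)^2 .$$
The second expression shows that $\Psi$ needs only one round of sum aggregation and $O(n^2)$ operations.

**Theorem 4.1.** *Let $n\ge8$ and fix any noise level. If an invariant function $\sigma:\mathcal A^E\to\mathbb R$ satisfies*
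$$\sum_A\sigma(A)\,\mathbb E\big[\Psi(\alpha A+\beta Z)^k\big]=0\qquad\text{for all }k\ge0,$$
*then $\sigma=0$. In particular, the moments of $\Psi(A_t)$ determine the graph distribution, and $\Psi$ is complete.*

By Proposition 3.2, three is the smallest possible degree. The theorem applies, for example, to the pairs of Cai, Fürer and Immerman (1992), which defeat any prescribed level of the Weisfeiler–Leman hierarchy. Graphs on fewer than eight nodes can be handled by appending isolated nodes before adding noise.

**Corollary 4.2.** *Let $n\ge8$ and fix any noise level.*

1. *For every invariant function $u$ on graphs, there is a univariate polynomial $F_u$ such that $u(A)=\mathbb E\,F_u(\Psi(\alpha A+\beta Z))$ for all $A$.*
2. *There is a constant $c=c(n,\mathcal A,\alpha,\beta)>0$ such that $c\,\mathrm{TV}(p,q)\le d_\Psi(p,q)\le\mathrm{TV}(p,q)$ for all $p,q$.*

Taking $u=\mathbf 1[C_S=i]$ recovers every clean substructure distribution from the law of $\Psi(A_t)$. Taking $u=Q_S$ recovers every coefficient in the score expansion of Wang et al. (2025).

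### 4.2 Reading a Graph from the Moments

The proof of Theorem 4.1, given in Appendix A, has three steps.

- **Saddle points are graphs.** After rescaling, the moment series of $\Psi(A_t)$ is the asymptotic expansion of an exponential integral with parameter $\lambda$. To leading order, its saddle points are $H/\lambda$, one for each simple graph $H$. We call $H$ a *marker*. The moment series belongs to the empty marker.
- **Linear relations move between saddle points.** When $\lambda$ crosses the real axis, the integral attached to $H$ acquires the integrals attached to its supergraphs. On the imaginary axis it acquires those of its subgraphs. Growth rates separate the new terms. We can therefore add or remove a marker edge $e$ while prescribing both $A_e$ and the number of marker edges that touch $e$.
- **These moves operate a queue.** We arrange the marker as a hub together with a path through the other nodes. The moves can permute the path arbitrarily and read $A$ at one location. This isolates each isomorphism class in the relation.

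### 4.3 Other Substructures

The wedge can be replaced by the cycles, paths and fused rings used in evaluations, provided that three power sums are recorded as well.

**Theorem 4.3.** *Let $S$ be a simple pattern with $s\ge2$ edges and $v$ wedges. Suppose that $n\ge\max(8,|V(S)|)$ and*
$$v\,(n+1)\ne 2s(s-1).$$
*Then $(M_1,M_2,M_3,C_S)$ is complete at every noise level.*

For each pattern, the displayed condition excludes at most one $n$. For triangles, 4-cycles and 5-cycles it excludes no $n\ge8$. The proof, in Appendix B, extracts the wedge count from the behavior of $C_S$ near large constant matrices.

## 5. Related Work

### 5.1 Evaluation of Graph Generative Models

Common metrics compare hand-chosen graph descriptors (O'Bray et al., 2022) or learned features (Shirzad et al., 2022). Our starting points are the count metric and the polynomial expansion of Wang et al. (2025). Their remark on distinguishing distributions allows arbitrary patterns. We use one polynomial of degree three for all $n\ge8$.

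The closest work we know on laws of noisy substructure counts is Hsieh et al. (2026). They show that low-degree indistinguishability from a Gaussian matrix makes the noisy count of a fixed connected pattern close in TV to its null law. That result concerns approximate equality, whereas ours determines when exact equality can occur.

### 5.2 Expressivity from Randomness

Random node features make message passing universal at a fixed graph size (Abboud et al., 2021; Gonon et al., 2026). The network in those results depends on the size and on the target. In Corollary 4.2, all such dependence lies in a univariate readout applied to one fixed cubic.

Kanatsoulis and Ribeiro (2024) count specific substructures using moments of networks with random inputs. Nerem et al. (2026) rule out size-uniform universality for uniformly Lipschitz networks with random features. This is consistent with our results, which give no uniform margin. Brádler et al. (2021) obtain a complete graph invariant from the multivariate output law of a Gaussian boson sampler. Assaad (2026) identifies a polynomial, up to orthogonal equivalence, from its moments at several correlated Gaussian inputs. Here the polynomial is known, it is evaluated once, and the unknown is the mixing distribution of the input.

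### 5.3 Exponential Integrals

The analytic tools are classical. They are Watson's uniqueness theorem (see Balser, 2000), integration contours attached to saddle points (Pham, 1983), and the Stokes relations between such contours (Berry and Howls, 1991). Reading a hidden labeling along a walk is reminiscent of scenery problems (Benjamini and Kesten, 1996). The new ingredients are the use of Stokes relations as a walk on graphs and the queue construction.

## 6. Conclusion

On $n\ge8$ nodes, the law of one cubic statistic after Gaussian noise determines the whole graph distribution. Quadratic statistics do not, and on large graphs neither does any fixed list of clean or discretely noised counts. The forward process of a Gaussian diffusion model thus turns a substructure distance into a true metric on graph distributions.

## 7. Limitation

We give no explicit lower bound on the constant $c$ in Corollary 4.2, and it is necessarily small. Let $p$ and $q$ be uniform on the simple graphs with an even and an odd number of edges. Then $p-q=2\big((\delta_0-\delta_1)/2\big)^{\otimes N}$. The full noisy matrices are therefore at TV distance $\varepsilon^N$, where $\varepsilon<1$ is the TV distance between $\mathcal N(0,\beta^2)$ and $\mathcal N(\alpha,\beta^2)$. No statistic of $A_t$ can do better.

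Some restriction on $n$ is also necessary. For $n=4$, sending each pair to its complementary pair preserves $\Psi$ and exchanges a triangle with a three-edge star. We do not settle $n=5,6,7$ without padding, or the exceptional size in Theorem 4.3. We also leave open whether the count of a single pattern, such as the triangle, is complete without the power sums.

## Impact Statement

This work is theoretical. Its completeness guarantee concerns exact distributions and should not be read as a finite-sample certificate for a deployed generator.

## References

- Abboud, R., Ceylan, İ. İ., Grohe, M., and Lukasiewicz, T. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
- Assaad, O. J. Correlated Gaussian moments determine polynomials up to orthogonal equivalence. arXiv:2608.14475, 2026.
- Balser, W. *Formal Power Series and Linear Systems of Meromorphic Ordinary Differential Equations*. Springer, 2000.
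- Benjamini, I. and Kesten, H. Distinguishing sceneries by observing the scenery along a random walk path. J. Anal. Math., 1996.
- Berry, M. V. and Howls, C. J. Hyperasymptotics for integrals with saddles. Proc. R. Soc. Lond. A, 1991.
- Brádler, K., Friedland, S., Izaac, J., Killoran, N., and Su, D. Graph isomorphism and Gaussian boson sampling. Special Matrices, 2021.
- Cai, J.-Y., Fürer, M., and Immerman, N. An optimal lower bound on the number of variables for graph identification. Combinatorica, 1992.
- Gonon, L., Meyer-Brandis, T., and Weber, N. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
- Hsieh, J.-T., Kane, D. M., Kothari, P. K., Li, J., Mohanty, S., and Tiegel, S. Rigorous implications of the low-degree heuristic. arXiv:2601.05850, 2026.
- Jo, J., Lee, S., and Hwang, S. J. Score-based generative modeling of graphs via the system of stochastic differential equations. ICML, 2022.
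- Kanatsoulis, C. I. and Ribeiro, A. Counting graph substructures with graph neural networks. ICLR, 2024.
- Nerem, R. R., Black, M., Vasileiou, A., Morris, C., and Wang, Y. The expressive power of random-feature MPNNs across graph sizes. arXiv:2610.12809, 2026.
- O'Bray, L., Horn, M., Rieck, B., and Borgwardt, K. Evaluation metrics for graph generative models: Problems, pitfalls, and practical solutions. ICLR, 2022.
- Pham, F. Vanishing homologies and the $n$ variable saddlepoint method. Proc. Sympos. Pure Math. 40, 1983.
- Puny, O., Lim, D., Kiani, B., Maron, H., and Lipman, Y. Equivariant polynomials for graph neural networks. ICML, 2023.
- Shirzad, H., Hassani, K., and Sutherland, D. J. Evaluating graph generative models with contrastively learned features. NeurIPS, 2022.
- Vignac, C., Krawczuk, I., Siraudin, A., Wang, B., Cevher, V., and Frossard, P. DiGress: Discrete denoising diffusion for graph generation. ICLR, 2023.
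- Wang, X., Liu, Y., Pang, L., Chen, S., and Zhang, M. Do graph diffusion models accurately capture and generate substructure distributions? arXiv:2502.02488, 2025.

## Appendix A. Proof of Theorem 4.1

Put $\mu=\alpha/\beta$, $\kappa=2/\beta$ and $f=\tfrac13M_3+\kappa W$. Then
$$\Psi(\alpha A+\beta Z)=3\beta^3 f(\mu A+Z),\qquad 0<\mu/\kappa\le\tfrac12 .\tag{1}$$
For a marker $H\in\{0,1\}^E$ and any pair $e$, let $w_H(e)$ be the number of edges of $H$, other than $e$, that share a node with $e$. Thus $w_H(e)=\partial_eW(H)$, and adding or removing $e$ changes $W(H)$ by $\pm w_H(e)$.

Constants below may depend on $n,\mathcal A,\alpha,\beta$, but not on $k$ or $\lambda$.

### A.1 One Integral for Each Marker

For $x\in\mathbb C^E$ and $\lambda\ne0$, let
$$\Theta_A(\lambda,x)=\lambda f(x)-\tfrac12M_2(x)+\mu\langle A,x\rangle,\qquad \langle A,x\rangle=\sum_eA_ex_e .$$
Substituting $x=H/\lambda+\xi$ and using $H_e^2=H_e$ gives
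$$\Theta_A(\lambda,H/\lambda+\xi)=-\frac{|H|}{6\lambda^2}+\frac{b(A,H)}{\lambda}+G_{A,H}(\xi)+\lambda f(\xi),\tag{2}$$
where
$$b(A,H)=\kappa W(H)+\mu\langle A,H\rangle,\qquad G_{A,H}(\xi)=\sum_e\big(-\tfrac12s_e\xi_e^2+\ell_e\xi_e\big),$$
with $s_e=1-2H_e$ and $\ell_e=\kappa w_H(e)+\mu A_e$.

For $\varphi\in\{-45^\circ,45^\circ,135^\circ\}$, define the sector
$$\Sigma_\varphi=\{\lambda:\ 0<|\lambda|\le r,\ |\arg\lambda-\varphi|\le50^\circ\},$$
where $r>0$ is chosen in Lemma A.1. Each sector has two contours in $\mathbb C$. A contour comes from infinity to $0$ along one ray and leaves along another, with the following directions.

| $\varphi$ | $\gamma_0^\varphi$ | $\gamma_1^\varphi$ |
|---|---|---|
| $-45^\circ$ | $195^\circ\to-40^\circ$ | $-50^\circ\to75^\circ$ |
| $45^\circ$ | $165^\circ\to40^\circ$ | $-75^\circ\to50^\circ$ |
| $135^\circ$ | $140^\circ\to15^\circ$ | $-105^\circ\to130^\circ$ |

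Two properties can be read from the table.

- **(R1)** The rays of $\gamma_0^\varphi$ are within $40^\circ$ of the real axis. The rays of $\gamma_1^\varphi$ are within $40^\circ$ of the imaginary axis.
- **(R2)** Every direction $\omega$ in row $\varphi$ has $\varphi+3\omega\in\{165^\circ,180^\circ,195^\circ\}$ modulo $360^\circ$. Hence $\operatorname{Re}(\lambda z^3)\le0$ for $z$ on either contour and $\lambda\in\Sigma_\varphi$.

Let $\Gamma_H^\varphi=\prod_e\gamma^\varphi_{H_e}$, and define
$$g^\varphi_{A,H}(\lambda)=\int_{\Gamma_H^\varphi}e^{G_{A,H}(\xi)+\lambda f(\xi)}\,d\xi,\qquad J^\varphi_{A,H}(\lambda)=\int_{H/\lambda+\Gamma_H^\varphi}e^{\Theta_A(\lambda,x)}\,dx .$$
By (2),
$$J^\varphi_{A,H}(\lambda)=\exp\Big(-\frac{|H|}{6\lambda^2}+\frac{b(A,H)}\lambda\Big)\,g^\varphi_{A,H}(\lambda).\tag{3}$$

**Lemma A.1.** *For small $r$, each $g^\varphi_{A,H}$ is holomorphic in the interior of $\Sigma_\varphi$. There is a formal series $\hat g_{A,H}=\sum_ja_j\lambda^j$, independent of $\varphi$, such that*
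$$\Big|g^\varphi_{A,H}(\lambda)-\sum_{j<k}a_j\lambda^j\Big|\le C^{k+1}\sqrt{k!}\,|\lambda|^k\qquad(k\ge0,\ \lambda\in\Sigma_\varphi).\tag{4}$$
*Its constant term is nonzero and is unchanged when $A$ and $H$ are relabeled together.*

*Proof.* Put $\delta=\tfrac12\cos80^\circ$. By (R1), on $\Gamma_H^\varphi$ we have $\operatorname{Re}G_{A,H}(\xi)\le-\delta\|\xi\|^2+C\|\xi\|$. By (R2), for small $r$,
$$\operatorname{Re}\big(\lambda f(\xi)\big)\le r\kappa|W(\xi)|\le\tfrac\delta2\|\xi\|^2 .$$
These bounds give convergence and holomorphy.

Set $a_j=\frac1{j!}\int_{\Gamma_H^\varphi}f(\xi)^je^{G_{A,H}(\xi)}d\xi$. We use the inequalities
$$\Big|e^z-\sum_{j<k}\frac{z^j}{j!}\Big|\le\frac{|z|^k}{k!}\max(1,e^{\operatorname{Re}z}),\qquad |f(\xi)|\le C(1+\|\xi\|)^3 .$$
They bound the left side of (4) by
$$\frac{(C|\lambda|)^k}{k!}\int_{\Gamma^\varphi_H}(1+\|\xi\|)^{3k}e^{-\delta\|\xi\|^2/2+C\|\xi\|}\,|d\xi| .$$
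The integral is at most $C_1^{k+1}(k!)^{3/2}$, which proves (4) after enlarging $C$.

In the integral defining $a_j$, property (R1) lets us deform $\gamma_0^\varphi$ to the real axis, oriented to the right, and $\gamma_1^\varphi$ to the imaginary axis, oriented upward. So $a_j$ does not depend on $\varphi$, and
$$a_0=(2\pi)^{N/2}\,i^{|H|}\exp\Big(\tfrac12\sum_es_e\ell_e^2\Big)\ne0 .\qquad\square$$

We use the following form of Watson's theorem.

**Lemma A.2.** *Suppose $g$ is holomorphic in the interior of $\Sigma_\varphi$ and $|g(\lambda)|\le C^{k+1}\sqrt{k!}\,|\lambda|^k$ there for all $k\ge0$. Then $g=0$.*

*Proof.* Taking $k=\lfloor 1/(eC^2|\lambda|^2)\rfloor$ gives $|g(\lambda)|\le C'e^{-c'/|\lambda|^2}$ with $c'>0$. The sector has opening greater than $90^\circ$. Hence $z\mapsto g(e^{i\varphi}z^{-1/2})$ is holomorphic on a closed right half-plane, where it is bounded by $C'e^{-c'|z|}$. A nonzero bounded holomorphic function on such a half-plane has $\int\log|\cdot|\,(1+y^2)^{-1}dy>-\infty$ along the boundary line. The exponential bound makes this integral $-\infty$, so $g=0$. $\square$

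**Lemma A.3.** *For $0<|\lambda|\le r$,*
$$J^{45^\circ}_{A,H}=\sum_{H'\supseteq H}J^{-45^\circ}_{A,H'}\quad\text{if }\arg\lambda=0,\qquad\quad J^{45^\circ}_{A,H}=\sum_{H'\subseteq H}J^{135^\circ}_{A,H'}\quad\text{if }\arg\lambda=90^\circ .$$

*Proof.* Fix $\lambda$. The directions in which $\operatorname{Re}(\lambda z^3)<0$ form three open sectors, called valleys. Suppose each $x_e$ stays within bounded distance of closed subsectors of the valleys. Then $\operatorname{Re}\Theta_A(\lambda,x)\le-c\sum_e|x_e|^3+C(1+\|x\|^2)$ for some $c>0$, because the other terms of $\Theta_A$ have degree at most two. By the theorems of Cauchy and Fubini, the integral over a product of our translated contours depends only on the initial and final valley of each factor. It is also additive under concatenation in each factor.

For $\arg\lambda=0$, the valleys are $V_1=(30^\circ,90^\circ)$, $V_2=(150^\circ,210^\circ)$ and $V_3=(-90^\circ,-30^\circ)$. Both $\gamma_1^{45^\circ}$ and $\gamma_1^{-45^\circ}$ run from $V_3$ to $V_1$. The contour $\gamma_0^{45^\circ}$ runs from $V_2$ to $V_1$, and $\gamma_0^{-45^\circ}$ runs from $V_2$ to $V_3$. Thus
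$$\gamma_0^{45^\circ}\sim\gamma_0^{-45^\circ}+\gamma_1^{-45^\circ},\qquad\gamma_1^{45^\circ}\sim\gamma_1^{-45^\circ}.$$

For $\arg\lambda=90^\circ$, the valleys are $V_1=(0^\circ,60^\circ)$, $V_2=(120^\circ,180^\circ)$ and $V_3=(-120^\circ,-60^\circ)$. Both $\gamma_0^{45^\circ}$ and $\gamma_0^{135^\circ}$ run from $V_2$ to $V_1$. The contour $\gamma_1^{45^\circ}$ runs from $V_3$ to $V_1$, and $\gamma_1^{135^\circ}$ runs from $V_3$ to $V_2$. Thus
$$\gamma_0^{45^\circ}\sim\gamma_0^{135^\circ},\qquad\gamma_1^{45^\circ}\sim\gamma_1^{135^\circ}+\gamma_0^{135^\circ}.$$
Expanding the products over $e$ proves both identities. $\square$

### A.2 Moving Linear Relations between Markers

An *array* is a formal linear combination $c=\sum_{A,H}c(A,H)\,[A,H]$. The *class* of $[A,H]$ is the pair $(|H|,b(A,H))$. We call $c$ *null* if, for every class $\mathcal C$,
$$\sum_{[A,H]\in\mathcal C}c(A,H)\,\hat g_{A,H}=0$$
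as a formal power series. Null arrays form a vector space, and restricting a null array to one class leaves it null.

**Lemma A.4.** *For each $\varphi$, an array $c$ is null if and only if $\sum c(A,H)J^\varphi_{A,H}$ vanishes throughout the interior of $\Sigma_\varphi$.*

*Proof.* For a class $\mathcal C$, put $g_{\mathcal C}=\sum_{\mathcal C}c(A,H)g^\varphi_{A,H}$. If its formal series is zero, then $g_{\mathcal C}=0$ by (4) and Lemma A.2. Together with (3), this proves the forward implication.

Now suppose $c$ is not null. For each class with a nonzero series, (4) gives $g_{\mathcal C}(\lambda)\sim a\lambda^j$ as $\lambda\to0$, for some $a\ne0$ and $j\ge0$. The other classes contribute zero.

Let $\lambda\to0$ along the ray $\arg\lambda=\psi=\varphi+5^\circ$. The exponential factor in (3) for the class $(m,b)$ has modulus
$$\exp\Big(-\frac{m\cos2\psi}{6|\lambda|^2}+\frac{b\cos\psi}{|\lambda|}\Big).$$
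Neither cosine is zero. So for any two distinct classes, one factor exceeds the other by more than every power of $1/|\lambda|$. One class with a nonzero series therefore dominates all the rest, and the sum does not vanish. $\square$

For an integer $w\ge0$ and $a\in\mathcal A$, define linear maps on arrays by
$$U_{w,a}[A,H]=\sum_{\substack{e\notin H\\ w_H(e)=w,\ A_e=a}}[A,H+e],\qquad D_{w,a}[A,H]=\sum_{\substack{e\in H\\ w_H(e)=w,\ A_e=a}}[A,H-e].$$

**Lemma A.5.** *The maps $U_{w,a}$ and $D_{w,a}$ preserve null arrays.*

*Proof.* Define $\mathbf U[A,H]=\sum_{H'\supseteq H}[A,H']$ and $\mathbf D[A,H]=\sum_{H'\subseteq H}[A,H']$. Let $c$ be null. By Lemma A.4, $\sum c\,J^{45^\circ}=0$. By Lemma A.3, $\sum(\mathbf Uc)J^{-45^\circ}$ vanishes on a segment of the positive real axis, which lies in the interior of $\Sigma_{-45^\circ}$. By the identity theorem and Lemma A.4, $\mathbf Uc$ is null. The same argument on the imaginary axis shows that $\mathbf Dc$ is null.

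Restrict $c$ to a class $(m,b)$, apply $\mathbf U$, and restrict to the class $(m+1,\ b+\kappa w+\mu a)$. The result is null. It consists of the single-edge additions that satisfy
$$\kappa w_H(e)+\mu A_e=\kappa w+\mu a .$$
By (1), $|(\mu/\kappa)(A_e-a)|\le\frac12$, while $w_H(e)-w$ is an integer. So this equation holds exactly when $w_H(e)=w$ and $A_e=a$. Summing over the classes $(m,b)$ shows that $U_{w,a}c$ is null. For $D_{w,a}$, use $\mathbf D$ and the class $(m-1,\ b-\kappa w-\mu a)$. $\square$

Call a linear combination of compositions of these maps *admissible*. Admissible maps preserve null arrays. The admissible maps
$$U_w=\sum_aU_{w,a},\qquad D_w=\sum_aD_{w,a}$$
act on the marker in a way that does not depend on $A$. The map $U_w$ joins two nonadjacent nodes whose degrees sum to $w$. The map $D_w$ removes an edge whose endpoint degrees sum to $w+2$.

### A.3 A Queue Built from the Moves

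For distinct nodes $h,u_1,\dots,u_k$ with $k\ge2$, the *queue marker* $(h;u_1,\dots,u_k)$ consists of the path $u_1u_2\cdots u_k$ and the edges from $h$ to every other node except $u_1$. The nodes outside $\{h,u_1,\dots,u_k\}$ form the *pool*.

The hub $h$ has degree $n-2$. The node $u_1$ and the pool nodes have degree $1$, the node $u_k$ has degree $2$, and the interior path nodes have degree $3$. The marker determines the tuple, since $h$ is the only node of degree above $3$ and $u_1$ is its only non-neighbor.

Define
$$\mathrm{Pop}=D_3,\qquad\mathrm{Push}=U_{n-1}\,U_1\,D_{n-3},$$
where the rightmost map acts first. We omit $A$ from the notation when it plays no role.

**Lemma A.6.** *Let $n\ge8$. Then*
$$\mathrm{Pop}\,(h;u_1,\dots,u_k)=(h;u_1,\dots,u_{k-1})\qquad(k\ge3),$$
$$\mathrm{Push}\,(h;u_1,\dots,u_k)=\sum_{z\in\mathrm{pool}}(h;z,u_1,\dots,u_k)\qquad(k\ge2).$$
*In the term indexed by $z$, Push removes $hz$, adds $zu_1$, and then adds $hu_1$.*

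*Proof.* Path edges have $w_H\le4$. For $k\ge3$, the first path edge has $w_H=2$, the last has $w_H=3$, and the others have $w_H=4$. A hub edge $hv$ has $w_H=n-4+\deg v\ge n-3\ge5$. This proves the formula for Pop. It also shows that $D_{n-3}$ removes exactly the edges $hz$ with $z$ in the pool.

After this removal, $z$ is the only isolated node. So $U_1$ joins $z$ to a node of degree $1$, which is either $u_1$ or another pool node.

All nodes other than $h$ still have degree at most $3$, and $n-1\ge7$. The pair added by $U_{n-1}$ must therefore contain $h$, whose degree is now $n-3$. Its other endpoint must be a non-neighbor of $h$ of degree $2$. The non-neighbors of $h$ are $z$, which has degree $1$, and $u_1$. The node $u_1$ has degree $2$ exactly when the previous step added $zu_1$. In that case $hu_1$ is added, and in every other case the term vanishes. $\square$

Call a queue marker *full* if $k=n-1$. Write it as $(u_0;u_1,\dots,u_k)$ with $u_0=h$. Full markers correspond bijectively to the $n!$ orderings of the nodes.

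**Lemma A.7.** *Let $n\ge8$.*

1. *There are an admissible map and a constant $K>0$ such that, for every $A$, the map sends $[A,\varnothing]$ to $K\sum_{H\text{ full}}[A,H]$.*
2. *For $0\le i<j\le n-1$ and $a\in\mathcal A$, there is an admissible map that multiplies $[A,H]$ by $\mathbf 1[A_{u_iu_j}=a]$, for every $A$ and every full marker $H=(u_0;u_1,\dots,u_{n-1})$.*

*Proof.* For part 1, apply $U_0,U_1,\dots,U_{n-2}$ in this order. The first three steps produce a three-edge star or a triangle. The triangle has no non-edge with $w_H=3$, so it disappears at the fourth step. For a star with $j\ge3$ edges, the non-edges with $w_H=j$ are those joining the center to an isolated node. We therefore end with spanning stars.

Next, $U_2$ joins two leaves, and $D_{n-1}$ removes the hub edge of one of those two leaves. This gives queue markers with $k=2$. Applying Push $n-3$ times gives a nonzero combination of full markers with nonnegative coefficients. All these maps ignore $A$ and commute with relabeling, so every full marker has the same coefficient $K>0$.

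For part 2, put $k=n-1$ and $R=\mathrm{Push}\,\mathrm{Pop}$. By Lemma A.6, on full markers,
$$R\,(h;u_1,\dots,u_k)=(h;u_k,u_1,\dots,u_{k-1}),$$
$$\big(\mathrm{Push}^2\,\mathrm{Pop}^2-R^2\big)(h;u_1,\dots,u_k)=(h;u_k,u_{k-1},u_1,\dots,u_{k-2}).$$
The first map rotates the $k$ positions. The second exchanges the last two positions and then rotates twice. These two permutations generate the symmetric group, and since the group is finite they generate it under composition alone. Every permutation of the positions $1,\dots,k$ is thus realized by an admissible map.

Inside $R$, replacing $D_{n-3}$ by $D_{n-3,a}$ introduces the factor $\mathbf 1[A_{hu_k}=a]$. Replacing $U_1$ by $U_{1,a}$ instead introduces the factor $\mathbf 1[A_{u_ku_1}=a]$. To read the pair $u_iu_j$, permute it into the corresponding location, apply the modified $R$, and then restore the original order. $\square$

### A.4 Completing the Proof

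Let $\sigma$ satisfy the hypothesis of Theorem 4.1, and put
$$c_0=\sum_A\sigma(A)\,e^{-\mu^2M_2(A)/2}\,[A,\varnothing].$$
All its terms belong to the class $(0,0)$. Completing the square in the formula for $a_j$ gives
$$\hat g_{A,\varnothing}=(2\pi)^{N/2}e^{\mu^2M_2(A)/2}\sum_{j\ge0}\frac{\lambda^j}{j!}\,\mathbb E\big[f(\mu A+Z)^j\big].$$
By (1) and the hypothesis, $c_0$ is null.

Fix a graph $B$ on the nodes $0,\dots,n-1$. Apply to $c_0$ the map in part 1 of Lemma A.7. Then, for every $i<j$, apply the map in part 2 with $a=B_{ij}$. For each full marker $H=(u_0;u_1,\dots,u_{n-1})$, exactly one graph survives, namely the copy $B_H$ of $B$ with $(B_H)_{u_iu_j}=B_{ij}$. Since $\sigma$ is invariant, the resulting null array is
$$K\,\sigma(B)\,e^{-\mu^2M_2(B)/2}\sum_{H\text{ full}}[B_H,H].$$
The $n!$ pairs $(B_H,H)$ are relabelings of one another. They lie in one class, and by Lemma A.1 their series have the same nonzero constant term. The array can therefore be null only if $\sigma(B)=0$. As $B$ was arbitrary, $\sigma=0$. Taking $\sigma=p-q$ gives the last assertion of the theorem. $\square$

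## Appendix B. Proofs of Corollary 4.2 and Theorem 4.3

*Proof of Corollary 4.2.* The functions $A\mapsto\mathbb E[\Psi(\alpha A+\beta Z)^k]$ lie in the finite-dimensional space of invariant functions. By Theorem 4.1, their orthogonal complement in that space is zero. They therefore span it, which proves part 1.

For an invariant $\sigma$, consider the total variation norm of the signed measure $\sum_A\sigma(A)\,\mathrm{Law}\,\Psi(\alpha A+\beta Z)$. This is a seminorm in $\sigma$, and it is a norm by Theorem 4.1. Equivalence of norms in finite dimension gives the lower bound in part 2. The upper bound is the data processing inequality. $\square$

*Proof of Theorem 4.3.* Let $a_1$, $a_W$ and $a_M$ count the copies of $S$ in $K_n$ that contain, respectively, a given edge, a given wedge, and a given pair of disjoint edges. The graph $K_n$ has $N(n-2)$ wedges and $N(n-2)(n-3)/4$ pairs of disjoint edges. Double counting gives
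$$a_W=\frac{C_S(\mathbf 1)\,v}{N(n-2)},\qquad a_M=\frac{4\,C_S(\mathbf 1)\big(\binom s2-v\big)}{N(n-2)(n-3)} .$$
Since $C_S(\mathbf 1)>0$, the hypothesis $v(n+1)\ne2s(s-1)$ says exactly that $a_W\ne a_M$.

The sum of $y_ey_{e'}$ over unordered pairs of disjoint edges is $\frac12(M_1(y)^2-M_2(y))-W(y)$. Expanding in a real parameter $\tau>0$ therefore gives
$$C_S(\tau\mathbf 1+y)=\tau^sC_S(\mathbf 1)+\tau^{s-1}a_1M_1(y)+\tau^{s-2}\Big[\tfrac{a_M}{2}\big(M_1(y)^2-M_2(y)\big)+(a_W-a_M)W_\tau(y)\Big],$$
where $W_\tau$ is defined by this equation and $W_\tau(y)\to W(y)$ as $\tau\to\infty$.

Put $y=x-\tau\mathbf 1$. Then $M_1(y)$, $M_2(y)$, $M_3(y)$ and $W_\tau(y)$ are all functions of $\Phi(x)=(M_1,M_2,M_3,C_S)(x)$.

Suppose that $d_\Phi(p,q)=0$ but $\sigma=p-q\ne0$. Let $\phi$ be the density of $\beta Z$, and let $F$ be bounded and continuous. The test function
$$x\longmapsto F\big(M_3(y)+6W_\tau(y)\big)\,\frac{\phi(y)}{\phi(x)}$$
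is a function of $\Phi(x)$, and it is integrable against each Gaussian density $\phi(x-\alpha A)$. It thus has the same expectation under the noisy versions of $p$ and $q$. We also have
$$\frac{\phi(y)}{\phi(x)}\,\phi(x-\alpha A)=e^{\tau\alpha M_1(A)/\beta^2}\,\phi(y-\alpha A).$$
Changing variables from $x$ to $y$ gives
$$\sum_A\sigma(A)\,e^{\tau\alpha M_1(A)/\beta^2}\;\mathbb E\,F\big((M_3+6W_\tau)(\alpha A+\beta Z)\big)=0 .$$

Let $m$ be the largest value of $M_1(A)$ on the support of $\sigma$. Divide by $e^{\tau\alpha m/\beta^2}$ and let $\tau\to\infty$. By bounded convergence,
$$\sum_{A:\,M_1(A)=m}\sigma(A)\,\mathbb E\,F\big(\Psi(\alpha A+\beta Z)\big)=0 .$$
This holds for every $F$, so the corresponding signed measure on $\mathbb R$ is zero, and so are all its moments. Theorem 4.1, applied to the invariant function $\sigma\cdot\mathbf 1[M_1=m]$, shows that this function is zero. This contradicts the choice of $m$. $\square$

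## Appendix C. Proofs for Section 3

*Proof of Proposition 3.1.* The vector of counts takes at most $n^C$ values, where $C$ depends only on the list of patterns. For a fixed clean graph, the probability of each value is a polynomial of degree at most $N$ in each of $\eta_0$ and $\eta_1$. Equality of the laws for all $(\eta_0,\eta_1)$ thus imposes at most $(N+1)^2n^C$ homogeneous linear equations on $\sigma=p-q$.

Invariant functions on simple graphs form a space of dimension at least $2^N/n!$, which is larger for all large $n$. Choose a nonzero invariant solution $\sigma$. Summing its equations over all values of the count vector gives $\sum_A\sigma(A)=0$. Its normalized positive and negative parts are the required $p$ and $q$. $\square$

*Proof of Proposition 3.2.* Up to relabeling, a nonconstant monomial of degree at most two is an edge, a squared edge, a wedge, or a pair of disjoint edges. Every invariant polynomial of degree at most two is therefore a function of $(M_1,M_2,W)$.

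Write $W(x)=\frac12x^\top Lx$, where $L$ is the adjacency matrix of the line graph of $K_n$. Its eigenvalues are $2n-4$, on the constant vectors, together with $n-4$ and $-2$. The triple $(M_1,M_2,W)(x)$ determines the projection of $x$ onto the constants and the norms of its other two projections.

If $A$ and $A'$ have equally many edges and wedges, they have the same triple. Hence there is an orthogonal map $O$ that fixes $\mathbf 1$, commutes with $L$, and sends $A$ to $A'$. This map preserves the triple, and $O(\alpha A+\beta Z)$ has the same law as $\alpha A'+\beta Z$. This proves the first claim.

For $n\ge6$, take $A$ to be an $n$-cycle and $A'$ to be the disjoint union of a triangle and an $(n-3)$-cycle. The uniform distributions on their relabelings are distinct and give the same laws. $\square$
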